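# Learning under Unknown Gaussian Covariance: Optimal Scaling Laws for Aligned Quadratic Networks and Exact Learning Curves for Slowly Decaying Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing scaling laws for nonlinear networks on anisotropic data describe particular algorithms. We determine the law that no algorithm can beat, for Gaussian inputs whose covariance $\Sigma$ has a given spectrum and unknown eigenvectors. For a quadratic teacher with strengths $j^{-\alpha}$ aligned with a spectrum $j^{-\beta}$, where $\alpha+\beta>1/2$, and with Gaussian label noise, we find the minimax risk up to constants at all sample sizes $4\le n\le d$. Learning begins at $n\asymp\operatorname{tr}\Sigma^2$, which is polynomially below the effective dimension when $0<\beta<1$.

When the spectrum is not square summable ($\beta\le1/2$), we compute the exact limit of the minimax risk as $n/\operatorname{tr}\Sigma^2\to t$, for all but countably many $t$. Here the teacher may be any fixed square-integrable function of the principal component scores. Up to a factor of two, the limit is an explicit sum over the teacher's Hermite coefficients, and a polynomial-time method comes within this factor. The proof shows that the Gram matrix is as informative as a spiked Wigner matrix.

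**Keywords:** scaling laws, minimax risk, anisotropic data, multi-index model, spiked Wigner model

## 1. Introduction

The test loss of large models falls as a power of the amount of data [13], and solvable nonlinear models now reproduce this behavior. For isotropic Gaussian inputs there are results both on the exponent reached by stochastic gradient descent (SGD) [3, 21] and on the best exponent available to any estimator [8, 9]. The latter build on exact Bayes-optimal learning curves of the kind established in [2]. For anisotropic inputs, the analyses concern specific methods, such as gradient flow [5], mean-field Langevin dynamics [17] and kernel regression [22]. The isotropic theory does not transfer, because an unknown covariance cannot be whitened from $n\ll d$ samples.

Yu, Vural, Tong and Erdogdu [25] study a model in which the inputs themselves carry information about the target:

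$$y=\sum_{j}\lambda_j\big(\langle\theta_j,x\rangle^2-\sigma_j\big)+\epsilon,\qquad x\sim\mathcal N(0,\Sigma),\qquad \Sigma\theta_j=\sigma_j\theta_j. \tag{1.1}$$

We take its power laws to be exact:

$$\lambda_j=j^{-\alpha},\qquad \sigma_j=j^{-\beta},\qquad \alpha,\beta>0,\qquad \gamma:=\alpha+\beta>\tfrac12. \tag{1.2}$$

They obtain the exponent $(2\gamma-1)/(\alpha+2\beta)$ for the risk of SGD as a function of optimization time. They also give a normalized variant that uses $\tilde O(r_{\rm eff})$ samples, where $r_{\rm eff}=\operatorname{tr}\Sigma/\|\Sigma\|$, and describe this as information-theoretically optimal up to logarithms. They single out the statistical limits of learning under anisotropy as a central challenge, but give no lower bound over all algorithms. This leads to our question:

*What is the smallest risk achievable from $n$ samples when the covariance is anisotropic and its eigenvectors are unknown?*

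### 1.1. Our contributions

Write $D=\operatorname{tr}\Sigma^2$, with $\|\Sigma\|=1$. In this summary the inputs and the label noise are Gaussian.

1. **Optimal scaling law.** Section 3.1 determines the minimax risk of (1.1)–(1.2) up to constants for $4\le n\le d$. Apart from logarithmic boundary cases, it decays as $(n/D)^{-\kappa}$ once $n\ge2D$, where
$$\kappa=\min\Big\{1,\ \frac{2\gamma-1}{\min\{1,2\beta\}}\Big\}. \tag{1.3}$$
In particular, $r_{\rm eff}$ is not the sample complexity of prediction for any $\beta\in(0,1)$.

2. **Exact learning curve.** Section 3.2 contains our main result. If $\sum_j\sigma_j^2=\infty$ and $n/D\to t$, the minimax risk converges for all but countably many $t$, and a variational formula gives the limit. The teacher is any fixed square-integrable function of the principal component scores. It need not be quadratic or shallow, and its neurons need not be eigenvectors.

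3. **A closed-form law with an efficient algorithm.** In the same regime, Section 3.3 evaluates the optimal risk within a factor of two, and shows that sample-split principal component regression comes within this factor. For the quadratic teacher it attains the exact leading constant as $t\to\infty$.

The closest earlier work is that of Montanari and Wu [16]. They relate a low-rank matrix in *white* noise with $d/n\to\infty$ to the spiked Wigner model, and show that one factor can be estimable while the other is not. Here the noise has a full power-law spectrum in an unknown basis, so the likelihood is not Gaussian. The data also carry labels, and the loss is measured on a new input. That $\operatorname{tr}\Sigma^2$ governs spectral estimates of in-sample scores is known [1, 24]. The Wigner formula we use is due to Lelarge and Miolane [15]; see [19] for Gaussian side information. Our lower bound in Section 3.1 adapts Wahl's equivariant Cramér–Rao method [23] to prediction.

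## 2. Problem Setting

Fix a sequence $1=\sigma_1>\sigma_2>\cdots$ decreasing to zero. In dimension $d$, let $\Theta=(\theta_1,\dots,\theta_d)$ be an unknown orthogonal matrix, and let $\Sigma=\sum_{j\le d}\sigma_j\theta_j\theta_j^\top$. The *scores* $u_j=\langle\theta_j,x\rangle$ of $x\sim\mathcal N(0,\Sigma)$ are independent $\mathcal N(0,\sigma_j)$ variables. Put $z_j=u_j/\sqrt{\sigma_j}$ and $\Sigma_k=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$.

**Teacher.** A teacher is a square-integrable function $f$ of the infinite sequence $(u_j)_{j\ge1}$. It does not depend on $d$. Let $f_r=\mathbb E[f\mid u_1,\dots,u_r]$. In dimension $d$ the label is $y=f_d+\epsilon$, with $\epsilon$ independent of $x$. The quadratic teacher is $f=\sum_js_j(z_j^2-1)$, where $s_j=\lambda_j\sigma_j=j^{-\gamma}$.

**Optimal risk.** We study

$$\mathcal R_d(n):=\inf_{\hat y}\ \sup_{\Theta}\ \mathbb E\big[(\hat y(x)-f_d)^2\big], \tag{2.1}$$

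where $\hat y$ is trained on $n$ independent samples and $x$ is a new input. The procedure may depend on $f$, on the spectrum and on the noise law, but not on $\Theta$.

A rotation-equivariant algorithm has the same risk for every $\Theta$, so (2.1) bounds its risk from below at *every* $\Theta$. This applies to SGD from an isotropic initialization, to the normalized algorithm of [25], and to inner-product kernel methods.

Sections 3.2 and 3.3 use two assumptions.

**Assumption 1 (Slow decay)** *We have $\sum_j\sigma_j^2=\infty$, and $d\to\infty$ with $n/D\to t\in(0,\infty)$.*

**Assumption 2 (Labels)** *Either (i) $f=f_r$ for some fixed $r$, and $\epsilon$ is centered with finite, possibly zero, variance; or (ii) $f$ is arbitrary and $\epsilon\sim\mathcal N(0,\Delta)$ with $\Delta>0$.*

For power laws, Assumption 1 means $\beta\le1/2$. It implies $n\ll\operatorname{tr}\Sigma\ll d$.

## 3. Main Result: Optimal risk under unknown covariance

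### 3.1. The optimal scaling law for quadratic teachers

Define $n_j:=\sum_{i\le d}\min\{1,\sigma_i/\sigma_j\}^2$. This quantity acts as the sample cost of the $j$-th neuron.

**Theorem 1** *Consider the quadratic teacher under (1.2), with $\epsilon\sim\mathcal N(0,\Delta)$ and $\Delta>0$. For all $4\le n\le d$,*

$$\mathcal R_d(n)\asymp\sum_{j\le d}s_j^2\min\Big\{1,\frac{n_j}{n}\Big\}, \tag{3.1}$$

*with constants depending only on $\alpha,\beta,\Delta$. If also $\beta\ne1/2$ and $n\ge2D$, then $\mathcal R_d(n)\asymp(n/D)^{-\kappa}$, with an extra factor $\log(n/D)$ when the two entries of the outer minimum in (1.3) coincide.*

**Remark 2** *Theorem 1 compares with [25] as follows.*

- *Any fixed accuracy is reached with $O(d^{1-2\beta})$ samples if $\beta<1/2$, and with $O(1)$ samples if $\beta>1/2$. In contrast, $r_{\rm eff}\asymp d^{1-\beta}$ for $\beta<1$.*
- *The optimization-time exponent of [25] is below $\kappa$ when $\alpha<1$. When $\alpha>1$ it exceeds one, which no sample exponent can do in this range.*
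- *The upper bound is attained by a polynomial-time spectral rule that knows $\alpha$ and $\beta$ and ignores the labels.*

### 3.2. The exact learning curve

For a random vector $v$ and a matrix $\Gamma\succeq0$, write $[v]_\Gamma=\Gamma^{1/2}v+\xi$, where $\xi$ is an independent standard Gaussian vector. Write $\operatorname{mmse}(g\mid A)=\mathbb E\operatorname{Var}(g\mid A)$.

Suppose $f=f_r$, and let $u\sim\mathcal N(0,\Sigma_r)$ and $y=f(u)+\epsilon$. For $r\times r$ matrices $Q\succeq0$, define

$$\Psi_t(Q):=I\big(u;[u]_{tQ}\,\big|\,y\big)+\frac t4\|\Sigma_r-Q\|_F^2, \tag{3.2}$$

where $I$ denotes mutual information.

**Theorem 3** *Let Assumption 1 hold.*

*(i) Under Assumption 2(i), for all $t$ outside a countable set, $\Psi_t$ has a unique minimizer $Q_t$, and*

$$\mathcal R_d(n)\longrightarrow\mathsf R_f(t):=\operatorname{mmse}\big(f(u)\,\big|\,[u]_{tQ_t}\big). \tag{3.3}$$

*The minimizer satisfies*

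$$Q_t=\Sigma_r-\mathbb E\operatorname{Cov}\big(u\,\big|\,y,[u]_{tQ_t}\big). \tag{3.4}$$

*(ii) Under Assumption 2(ii), for all $t$ outside a countable set, the limit $\mathsf R_f(t):=\lim_{r\to\infty}\mathsf R_{f_r}(t)$ exists, and $\mathcal R_d(n)\to\mathsf R_f(t)$.*

Thus the whole training set is worth one Gaussian observation of the scores of the test input. The labels affect the risk only through the signal-to-noise matrix $tQ_t$.

**Remark 4** *Two comments help to interpret the formula.*

- *The eigenvalues $\sigma_j$ with $j>r$ enter (3.3) only through $D$.*
- *Labels can move the threshold for learning. Take $y=u_1^2-1$, and let $h(a)=\mathbb E\tanh(a+\sqrt a\,\xi)$. Then $\Psi_t'(q)=\frac t2\big(q-\mathbb E[u_1^2h(tqu_1^2)]\big)$. Since $h(a)\le a$ and $h(a)/a\to1$ as $a\to0$, the minimizer is zero for $t<1/3$ and positive for $t>1/3$. Nontrivial prediction therefore starts at $n=D/3$, whereas the top eigenvalue of the Gram matrix separates from the bulk only at $n=D$.*

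All of this learning takes place before any eigenvector can be estimated. The next statement records this; for white noise, see [16].

**Proposition 5 (No recovery of directions)** *If $n=o(\operatorname{tr}\Sigma)$, then for each fixed $j$ and any sequence of unit-vector estimators $\hat\theta$, we have $\inf_\Theta\mathbb E\langle\hat\theta,\theta_j\rangle^2\to0$.*

### 3.3. A closed-form law and an efficient algorithm

Let $\hat f_\nu$ be the coefficients of $f$ in the orthonormal Hermite basis of $(z_j)$, and put $\chi_\nu=\sum_j\nu_j\sigma_j^{-2}$. Define

$$\mathsf L_f(t):=\sum_\nu\hat f_\nu^2\,\frac{\chi_\nu}{\chi_\nu+t},\qquad \mathsf P_f(t):=\sum_\nu\hat f_\nu^2\Big(1-\prod_j\Big(1-\frac1{t\sigma_j^2}\Big)_+^{\nu_j}\Big),$$

with the convention $0^0=1$. The following method takes two integers $k,p$. It uses neither $f$ nor the spectrum.

- **Phase 1 (Spectral step).** Compute the top $k$ eigenvectors $\hat\theta_1,\dots,\hat\theta_k$ of $\sum_ax_ax_a^\top$, using the first $n-\lfloor\sqrt n\rfloor$ inputs.
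- **Phase 2 (Regression step).** On the remaining samples, fit a polynomial of degree at most $p$ in $\langle\hat\theta_1,x\rangle,\dots,\langle\hat\theta_k,x\rangle$ by least squares.

**Theorem 6** *Under Assumptions 1 and 2, for every $t>0$,*

$$\mathsf L_f(t)\le\liminf\mathcal R_d(n)\le\limsup\mathcal R_d(n)\le\mathsf P_f(t)\le2\,\mathsf L_f(t).$$

*For each $\varepsilon>0$ and all sufficiently large fixed $k,p$, the method above has excess test error at most $\mathsf P_f(t)+\varepsilon$ with probability tending to one.*

In this regime, therefore, computational constraints cost at most a factor of two in risk, whatever the teacher.

**Corollary 7** *Let $\sigma_j=j^{-\beta}$ with $0<\beta\le1/2$, let $\gamma>1/2$, and let $\epsilon\sim\mathcal N(0,\Delta)$ with $\Delta>0$. Let $t\to\infty$ outside the exceptional set of Theorem 3.*

*(a) Let $\phi$ satisfy $\mathbb E\phi(z_1)=0$ and $0<\mathbb E\phi'(z_1)^2<\infty$. Let $\sum_jc_j^2=1$ with $|c_j|\asymp j^{-\gamma}$. Both $f=\sum_jc_j\phi(z_j)$ and $f=\phi(\sum_jc_jz_j)$ satisfy $\mathsf R_f(t)\asymp t^{-\kappa}$, with an extra factor $\log t$ when $2\gamma-1=2\beta$.*

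*(b) For the quadratic teacher,*

$$\mathsf R_f(t)\sim\mathsf P_f(t)\sim\begin{cases}\Big(\dfrac4{1-2\alpha}-\dfrac2{1-2\alpha+2\beta}+\dfrac2{2\gamma-1}\Big)\,t^{-\frac{2\gamma-1}{2\beta}},&\alpha<1/2,\\[3mm] \dfrac{2\log t}{\beta t},&\alpha=1/2,\\[3mm] \dfrac4t\displaystyle\sum_{j\ge1}j^{-2\alpha},&\alpha>1/2.\end{cases}$$

## 4. Conclusion

We determined the optimal scaling law of the aligned quadratic model. For spectra that are not square summable, we obtained the exact optimal learning curve of every fixed teacher. Prediction starts at $\operatorname{tr}\Sigma^2$ samples, while estimating a direction needs at least order $\operatorname{tr}\Sigma$. Corollary 7(a) shows that the optimal exponent does not depend on the activation, a statistical counterpart of the universality conjectured for SGD in [25].

**Open directions.** The procedure that attains (3.3) exactly is not efficient, and we do not know when the factor of two can be removed in polynomial time. For $\beta>1/2$ we have rates for the quadratic teacher but no exact constants. Teachers whose energy moves to higher and higher scores as $d$ grows are not covered.

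## Appendix A. Preliminaries for Proofs

**Proof organization.** Appendix B proves Theorem 1. Appendix C compares the Gram matrix with a spiked Wigner matrix, and Appendix D deduces Theorem 3. Appendix E proves the remaining statements. Appendix F collects random matrix estimates.

**Notation.** For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. For random variables, $\|\cdot\|_2$ is the $L^2$ norm, and $g^L$ is $g$ clipped to $[-L,L]$.

Given $m$ inputs, let $g_j\in\mathbb R^m$ list their values of $z_j$. These vectors are independent and standard Gaussian, and the Gram matrix is $K=\sum_{j\le d}\sigma_jg_jg_j^\top$. For a given $k$, let $U\in\mathbb R^{m\times k}$ contain the first $k$ scores, and set

$$N_k=\sum_{k<j\le d}\sigma_j(g_jg_j^\top-I),\qquad B_k=\sum_{k<j\le d}\sigma_j^2g_jg_j^\top,\qquad D_k=\sum_{k<j\le d}\sigma_j^2.$$

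Then $K=UU^\top+N_k$ up to a known multiple of $I$. Let $\Xi$ be an independent symmetric matrix with density proportional to $e^{-\|\Xi\|_F^2/4}$, and put $Y_t=\sqrt{t/m}\,UU^\top+\Xi$. The observation $[U]_\Gamma$ is formed row by row.

**Gaussian channels.** We use two standard facts [11, 18, 20], which hold conditionally on any side information $\omega$.

**(G1)** Independent observations $[v]_\Gamma$ and $[v]_{\Gamma'}$ are together equivalent to $[v]_{\Gamma+\Gamma'}$. The map $\Gamma\mapsto I(v;[v]_\Gamma\mid\omega)$ is concave. Its gradient is $\frac12M(\Gamma)$, where $M(\Gamma)=\mathbb E\operatorname{Cov}(v\mid\omega,[v]_\Gamma)$ is nonincreasing in the semidefinite order.

**(G2)** We have $I(v;v+\xi\mid\omega)\le\frac12\|v\|_2^2$ and
$$|I(v;v+\xi\mid\omega)-I(v';v'+\xi\mid\omega)|\le\|v-v'\|_2\max\{\|v\|_2,\|v'\|_2\}.$$
Indeed, along $v_s=(1-s)v+sv'$ the derivative of the information is $\mathbb E\langle v'-v,\,v_s-\mathbb E[v_s\mid\omega,v_s+\xi]\rangle$.

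**Lemma 8 (Reduction to the Gram matrix)** *$\mathcal R_d(n)$ is the Bayes risk for Haar-distributed $\Theta$. It equals the mmse of the noiseless label of $x_0$ given $y_1,\dots,y_n$ and the Gram matrix of $x_0,\dots,x_n$.*

**Proof** Under the Haar prior, the law of the inputs given all scores and labels depends only on $K$. So the Bayes rule is a function of $K$ and the labels. Its risk does not depend on $\Theta$, and hence it is minimax. ∎

**Lemma 9 (Weak observations)** *If $g\in L^2$ and $I(g;B\mid A)\le\delta$, then for every $L$,*
$$\operatorname{mmse}(g\mid A)-\operatorname{mmse}(g\mid A,B)\le4L^2\delta+2\|g-g^L\|_2^2.$$
*Consequently, $\Gamma\mapsto\operatorname{mmse}(f\mid[u]_\Gamma)$ is continuous.*

**Proof** The difference equals $\|\mathbb E[g\mid A,B]-\mathbb E[g\mid A]\|_2^2$. Split $g=g^L+(g-g^L)$. By Pinsker's inequality the first part has squared norm at most $2L^2\delta$. The second is an orthogonal projection of $g-g^L$. For continuity, $\|\Gamma-\Gamma'\|\le\delta$ gives $\Gamma'\preceq\Gamma+\delta I$, and $[u]_{\delta I}$ carries information $O(\delta)$. ∎

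The next lemma trades a small amount of outside information for a few more samples.

**Lemma 10 (Advice)** *Let $\Theta$ be Haar distributed, let $\mathcal D$ be a training set of size $n$, and let $\mathsf A$ satisfy $I(\mathsf A;\Theta\mid\mathcal D)\le J$. Let $\hat y_{\mathsf A}$ be a predictor built from $(\mathcal D,\mathsf A)$ and bounded by $L$. Then*
$$\mathcal R_d(n+n')\le\mathbb E(\hat y_{\mathsf A}-f_d)^2+(L^2+4L\|y\|_2)\sqrt{J/(2n')}.$$

**Proof** We use exponential weights [6]. On $n'$ further samples, the loss $\ell_i(a)=(\hat y_a(x_i)-y_i)^2$ ranges over an interval of length at most $b_i=L^2+4L|y_i|$. Let $\pi_1=\operatorname{law}(\mathsf A\mid\mathcal D)$ and $\pi_{i+1}\propto e^{-\eta\ell_i}\pi_i$. Hoeffding's lemma and the Gibbs variational principle give, for every probability measure $\varrho$,

$$\sum_i\int\ell_i\,d\pi_i\le\sum_i\int\ell_i\,d\varrho+\frac{\mathrm{KL}(\varrho\|\pi_1)}\eta+\frac\eta8\sum_ib_i^2.$$

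Take $\varrho=\operatorname{law}(\mathsf A\mid\mathcal D,\Theta)$, so that $\mathbb E\,\mathrm{KL}\le J$. Each $\pi_i$ defines a randomized predictor based on fewer than $n+n'$ samples, so its excess risk is at least $\mathcal R_d(n+n')$. Take expectations and optimize $\eta$. ∎

## Appendix B. Proof of Theorem 1

Let $\mathsf S$ be the sum in (3.1), so $\mathsf S\ge1/n$. Put
$$T_j=n_j\sigma_j^2=j\sigma_j^2+\sum_{j<i\le d}\sigma_i^2.$$
Since $T_j$ is nonincreasing, $j\le n_j\le n_{j'}\le(j'/j)^{2\beta}n_j$ for $j\le j'$. Moreover, $n_j\asymp Dj^{2\beta}$ if $\beta<1/2$, and $n_j\asymp j$ if $\beta>1/2$. The stated power laws follow from (3.1) by summation.

### B.1. Lower bound

We construct a vector field that preserves the observations but changes the test label. Let $k=\lfloor n/4\rfloor$. For $i\le k$, define

$$T_i'=\sum_{2i\le j\le d}\sigma_j^2,\qquad w_i=\frac{s_i}{n\sigma_i^2+T_i},\qquad \mathsf G=\sum_{i\le k}w_is_iT_i'.$$

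We have $2i\sigma_{4i}^2\le T_i'\le T_i\le2i\sigma_i^2+T_i'$, so $T_i'\asymp T_i$. Hence $\mathsf G$ is comparable to the sum of the first $k$ terms of $\mathsf S$. The remaining terms total $O(ks_k^2)$, which is dominated by the terms with $k/2\le i\le k$. Therefore $\mathsf G\asymp\mathsf S$. By the choice of $w_i$,

$$n\sum_{i\le k}w_i^2\sigma_i^2T_i'\le\mathsf G,\qquad \sum_{i\le k}(w_iT_i')^2\le\mathsf G. \tag{B.1}$$

Set $c_{ij}=-c_{ji}=w_i\sigma_j$ for $i\le k$ and $2i\le j\le d$, and set all other entries to zero. Let $z_a\in\mathbb R^d$ be the standardized scores of $x_a$, and let $F_a$ be its noiseless label. Define the antisymmetric matrix $\Omega_{ij}=c_{ij}z_{0i}z_{0j}$. On the standard Gaussian vector $\zeta=(z_0,\dots,z_n,\epsilon_1/\sqrt\Delta,\dots,\epsilon_n/\sqrt\Delta)$, consider the field $V$ given by

$$\dot z_a=\Omega\Sigma_dz_a,\qquad \dot\epsilon_a=-\dot F_a,\qquad\text{where}\quad \dot F_a=2\sum_{i<j}\Omega_{ij}\sigma_i\sigma_j(\lambda_i-\lambda_j)z_{ai}z_{aj}.$$

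It annihilates every $K_{ab}=z_a^\top\Sigma_dz_b$ and every training label. On the other hand, $\mathbb E\dot F_0\ge2(1-2^{-\alpha})\mathsf G$.

For $a\ge1$, independence of $z_a$ and $\Omega$ gives
$$\mathbb E\|\dot z_a\|^2+\mathbb E\dot F_a^2\le6\sum_{i\le k}w_i^2\sigma_i^2T_i'.$$
For $a=0$, Minkowski's inequality gives
$$\|\dot z_{0j}\|_2\le\sqrt3\Big(w_jT_j'\mathbf 1\{j\le k\}+\sigma_j\sum_{i\le\min\{k,j/2\}}w_i\sigma_i\Big).$$
By Cauchy–Schwarz, the squares of the second terms in the parentheses sum to at most $k\sum_{i\le k}w_i^2\sigma_i^2T_i'$. Thus (B.1) yields $\mathbb E\|V\|^2\lesssim\mathsf G$.

Let $\delta V=\langle V,\zeta\rangle-\operatorname{div}V$. Since $V$ is a polynomial of degree at most four,
$$\mathbb E(\delta V)^2\le\mathbb E\|V\|^2+\mathbb E\|\nabla V\|_F^2\le5\,\mathbb E\|V\|^2.$$
Gaussian integration by parts gives $\mathbb E[(F_0-\hat y)\,\delta V]=\mathbb E\dot F_0$ for every smooth, compactly supported function $\hat y$ of $K$ and the labels. By density, this holds for all square-integrable $\hat y$. Cauchy–Schwarz and Lemma 8 give $\mathcal R_d(n)\gtrsim\mathsf G$.

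### B.2. Upper bound

Let $m=n+1$ count the test input too. If $n_1>m$, the zero predictor suffices. Otherwise let $k\le d$ be the largest index with $n_k\le m$. Then $k\le m$. Also $n_k\asymp n$, because either $m<n_{k+1}\le4^\beta n_k$ or $n_k=d\ge n$. Consequently,

$$\frac1n\sum_{i\le k}s_i^2n_i+ks_k^2+\sum_{j>k}s_j^2\lesssim\mathsf S. \tag{B.2}$$

For each of the sequences $a=\sigma$ and $a=s$, define

$$A^a=\frac1m\Big[\sum_{j\le k}a_jg_jg_j^\top+\sum_{k<j\le d}a_j(g_jg_j^\top-I)\Big],$$

and let $A^a_{>i}$ retain only the terms with $j>i$. The matrix $A^\sigma$ is observed. We use it to estimate $A^s$.

Let $e_1,\dots,e_k$ be the Gram–Schmidt orthonormalization of $g_1,\dots,g_k$, completed to a basis of $\mathbb R^m$. Let $P_j$ project onto the complement of $e_1,\dots,e_j$. For $i\le k$,

$$(A^a-a_i)e_i=a_i\big(m^{-1}\langle g_i,e_i\rangle g_i-e_i\big)+A^a_{>i}e_i.$$

Here $\langle g_i,e_i\rangle^2\sim\chi^2_{m-i+1}$, and the coordinates of $g_i$ along $e_1,\dots,e_{i-1}$ are standard Gaussians independent of it. So the first term has mean square at most $2ia_i^2/m$. Since $e_i$ is independent of $A^a_{>i}$, the second has mean square

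$$\frac{m+1}{m^2}\sum_{i<j\le d}a_j^2+\Big(\frac1m\sum_{i<j\le k}a_j\Big)^2\le\frac3m\sum_{i<j\le d}a_j^2.$$

Using $a_j/a_i\le\sigma_j/\sigma_i$ for $j>i$, we obtain

$$\mathbb E\|(A^a-a_i)e_i\|^2\le6a_i^2n_i/m. \tag{B.3}$$

Also $\mathbb E\|A^sP_k\|_F^2\le2\sum_{j>k}s_j^2$. With (B.2), this gives

$$\mathbb E\Big\|A^s-\sum_{i\le k}s_ie_ie_i^\top\Big\|_F^2\lesssim\mathsf S. \tag{B.4}$$

By Lemma 17 and $n_j\le m$, there is an absolute constant $C_0\ge1$ such that, with probability at least $1-2me^{-m}$,

$$\|P_jA^\sigma P_j\|\le\|A^\sigma_{>j}\|\le C_0\sigma_j\qquad\text{for all }j\le k. \tag{B.5}$$

Define
$$\psi(\mu)=\Big(\min\{\mu_+,1\}^{\gamma/\beta}-(2C_0\sigma_k)^{\gamma/\beta}\Big)_+.$$
Then $|\psi(\sigma_i)-s_i|\lesssim s_k$. Let $(\mu_l,v_l)$ be the eigenpairs of $A^\sigma$, and put $\bar\sigma_i=\sigma_i\mathbf 1\{i\le k\}$. We have

$$\Big\|\psi(A^\sigma)-\sum_{i\le k}\psi(\sigma_i)e_ie_i^\top\Big\|_F^2=\sum_{i,l}\big(\psi(\mu_l)-\psi(\bar\sigma_i)\big)^2\langle e_i,v_l\rangle^2. \tag{B.6}$$

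Let $\mathcal J$ consist of $k$ and the powers of two below $k$. Let $j(l)$ be the smallest $j\in\mathcal J$ with $\mu_l>2C_0\sigma_j$, or $k$ if there is none. In every case $\min\{\mu_l,1\}\lesssim\sigma_{j(l)}$. Write $E_i=\|(A^\sigma-\sigma_i)e_i\|^2$ and work on the event (B.5).

If $i\le j(l)$, then $|\psi(\mu_l)-\psi(\sigma_i)|\lesssim\lambda_i|\mu_l-\sigma_i|$. These pairs contribute $O(\sum_{i\le k}\lambda_i^2E_i)$ to (B.6).

Now let $i>j=j(l)$. The term vanishes unless $\mu_l>2C_0\sigma_j$. In that case $0\le\psi(\mu_l)-\psi(\bar\sigma_i)\lesssim\lambda_j\mu_l$. Applying $P_j$ to the eigenvalue equation and using (B.5) gives
$$\mu_l\|P_jv_l\|\le2\|P_jA^\sigma(I-P_j)v_l\|.$$
These pairs therefore contribute at most a constant times

$$\sum_{j\in\mathcal J}\lambda_j^2\|P_jA^\sigma(I-P_j)\|_F^2\le\sum_{j\in\mathcal J}\lambda_j^2\sum_{i\le j}E_i\lesssim\sum_{i\le k}\lambda_i^2E_i.$$

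Off the event (B.5), the quantity (B.6) is at most $m$. Combining these bounds with (B.2)–(B.4), the matrix $W=\psi(A^\sigma)-A^s$ satisfies $\mathbb E\|W\|_F^2\lesssim\mathsf S$.

Finally, predict $\hat y=m\,\psi(A^\sigma)_{00}-\operatorname{tr}\psi(A^\sigma)$. Then

$$\hat y-F_0=(mW_{00}-\operatorname{tr}W)-\frac1m\sum_{j\le d}s_j(\|g_j\|^2-m).$$

The law of $W$ is invariant under orthogonal conjugation, so the first term has mean square at most $2\,\mathbb E\|W\|_F^2$. The second has mean square $O(1/m)$. This proves (3.1). ∎

## Appendix C. Comparison with the spiked Wigner model

In this appendix $D\to\infty$ and $m/D\to t$. Constants may depend on $t$. Let $\mathsf W(N,N')$ be the infimum of $\mathbb E\|N-N'\|$ over couplings.

Call a square-integrable random symmetric matrix $S$ a *Stein field* for $N$ if
$$\mathbb E\nabla\varphi(N)=\mathbb E[\varphi(N)S]$$
for every bounded $C^1$ function $\varphi$ with bounded gradient. Gradients are taken in the space of symmetric matrices with the Frobenius inner product.

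### C.1. A comparison principle

**Proposition 11** *Let $N$ be a centered random symmetric matrix with all moments finite. Let $v>0$ and $N^\circ=\sqrt{v/2}\,\Xi$. Let $H$ be an independent symmetric matrix with $\|H\|_*\le h$ almost surely.*

*(a) $I(H;H+N)\ge I(H;H+N^\circ)-2h\,\mathsf W(N,N^\circ)/v$.*

*If $N$ has a Stein field $S$, and $\varepsilon_N:=\mathbb E\|S-N/v\|$, then also:*

*(b) $\mathsf W(N,N^\circ)\le v\varepsilon_N$.*

*(c) $I(H;H+N)\le I(H;H+N^\circ)+6h\varepsilon_N$.*

Part (c) is the essential one. It shows that no estimator can exploit the non-Gaussian structure of the noise.

**Proof** (a) Let $\mu$ be the law of $H$, and let $Y=sH+N$ for $s\in[0,1]$. The posterior computed as if the noise were Gaussian is
$$q_s(dH'\mid Y)\propto e^{-\|Y-sH'\|_F^2/(2v)}\mu(dH').$$
Define

$$\Phi_s(N):=\mathbb E_H\log\frac{dq_s(\cdot\mid Y)}{d\mu}(H)=-\mathbb E_H\log\int e^{-\frac sv\langle H-H',N\rangle-\frac{s^2}{2v}\|H-H'\|_F^2}\mu(dH').$$

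The difference $I(H;H+N)-\mathbb E\Phi_1(N)$ is the expected relative entropy of the true posterior with respect to $q_1$. It is nonnegative, and it vanishes for $N^\circ$. Since $\Phi_1$ is $(2h/v)$-Lipschitz in operator norm, (a) follows.

(b) Put $E=S-N/v$ and $N(\tau)=\sqrt\tau N+\sqrt{1-\tau}N^\circ$, with $N^\circ$ independent. Let $\Phi$ be smooth, with bounded Hessian and $\|\nabla\Phi\|_*\le1$. Integrate by parts in both $N$ and $N^\circ$. The Laplacian terms cancel, leaving

$$\frac d{d\tau}\mathbb E\Phi(N(\tau))=-\frac v{2\sqrt\tau}\,\mathbb E\langle E,\nabla\Phi(N(\tau))\rangle.$$

Hence $|\mathbb E\Phi(N)-\mathbb E\Phi(N^\circ)|\le v\varepsilon_N$. Mollification and Kantorovich–Rubinstein duality give (b).

(c) Mutual information is lower semicontinuous under weak convergence, and the Gaussian side is continuous by (G2). We may therefore assume that $H$ takes finitely many values. We may also add an arbitrarily small independent Gaussian matrix to $N$, which leaves $S$ a Stein field. Then $N$ has a smooth positive density $p_N$, and $\nabla\log p_N$ grows at most linearly. This justifies the differentiations below. Moreover, $\mathbb E[S\mid N]=-\nabla\log p_N(N)$.

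Let $i(s)=I(H;Y)$ and $\hat H=\mathbb E[H\mid Y]$, and let $H'$ be a sample from the true posterior. Since
$$i(s)=-\mathbb E\log\int\frac{p_N(N+s(H-H''))}{p_N(N)}\,\mu(dH''),$$
we have $i'(s)=-\mathbb E\langle H-H',\nabla\log p_N(Y-sH')\rangle$. The matrices $H$ and $H'$ are exchangeable given $Y$, so $i'(s)=\mathbb E\langle\hat H-H,S\rangle$. Substitute $S=(Y-sH)/v+E$. As $\hat H-H$ is orthogonal to functions of $Y$,

$$i'(s)\le\frac sv\,\mathbb E\|H-\hat H\|_F^2+2h\varepsilon_N. \tag{C.1}$$

Next let $\ell(s)=\mathbb E\Phi_s(N)$. Let $\tilde H$ be the mean of $q_s(\cdot\mid Y)$, and let $\mathcal V=\int\|H'-\tilde H\|_F^2\,q_s(dH'\mid Y)$. Then

$$\ell'(s)=\frac1v\,\mathbb E\langle H-\tilde H,N\rangle+\frac sv\,\mathbb E\big[\|H-\tilde H\|_F^2+\mathcal V\big].$$

The divergence of $\tilde H$ with respect to $N$ is $s\mathcal V/v$. The Stein identity therefore gives $\mathbb E\langle H-\tilde H,S\rangle=-\frac sv\mathbb E\mathcal V$, and

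$$\ell'(s)\ge\frac sv\,\mathbb E\|H-\tilde H\|_F^2-2h\varepsilon_N. \tag{C.2}$$

Since $\tilde H$ is a function of $Y$, its error is at least that of $\hat H$. So (C.1) and (C.2) give $i'\le\ell'+4h\varepsilon_N$. Both functions vanish at zero, and by (b), $\ell(1)\le I(H;H+N^\circ)+2h\varepsilon_N$. ∎

### C.2. The bulk of the Gram matrix

By Lemma 17, in every $L^q$ and for large $d$,

$$\|N_k\|\lesssim D,\qquad \|B_k-D_kI\|\lesssim\sigma_{k+1}D, \tag{C.3}$$

with constants independent of $k$. For fixed $k$ we have $D_k/D\to1$.

**Lemma 12 (Stein field of the bulk)** *For every sufficiently large fixed $k$ and all large $d$, $N_k$ has a Stein field $S$ with $\mathbb E\|S-N_k/(2D_k)\|\le C\sigma_{k+1}$. The constant $C$ does not depend on $k$.*

**Proof** Write $N=N_k$ and $B=B_k$. For large $k$ we have $D_k/\sigma_{k+1}^2\ge2m$, so Lemma 18 gives $\|B^{-1}\|\lesssim1/D$ in every $L^q$.

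Fix a symmetric matrix $H$, and move $g_j$, for $j>k$, along $V_j=\frac12\sigma_jHB^{-1}g_j$. The derivative of $N$ along this field is
$$\sum_j\sigma_j(V_jg_j^\top+g_jV_j^\top)=H.$$
The Jacobian of $g_j\mapsto B^{-1}g_j$ is
$$(1-\sigma_j^2g_j^\top B^{-1}g_j)B^{-1}-\sigma_j^2B^{-1}g_jg_j^\top B^{-1}.$$
Hence $\sum_j(\langle V_j,g_j\rangle-\operatorname{div}_{g_j}V_j)=\langle H,S\rangle$, where

$$S=\tfrac14(B^{-1}N+NB^{-1})+\tfrac12\operatorname{tr}(B^{-1}G)B^{-1}+\tfrac12B^{-1}GB^{-1},\qquad G=\sum_{k<j\le d}\sigma_j^3g_jg_j^\top.$$

Gaussian integration by parts shows that $S$ is a Stein field. To justify this step, replace $B$ by $B+\delta I$ and let $\delta\to0$, using the inverse moments for domination.

Since $0\preceq G\preceq\sigma_{k+1}B$, the last two terms of $S$ have total norm at most $m\sigma_{k+1}\|B^{-1}\|$. The first differs from $N/(2D_k)$ by at most $\|B^{-1}\|\,\|B-D_kI\|\,\|N\|/D_k$. Conclude with (C.3) and Hölder's inequality. ∎

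**Lemma 13 (Coupling)** *If $t\sigma_{k+1}^2<1$, then $\mathsf W(N_k,\sqrt D\,\Xi)=o(m)$.*

**Proof** Take a large fixed $k'>k$, and let $A=\sum_{k<j\le k'}\sigma_jg_jg_j^\top+\sqrt D\,\Xi$. Lemma 12 and Proposition 11(b) give $\mathsf W(N_k,A)\le C\sigma_{k'+1}m+o(m)$.

After division by $\sqrt{mD}$, the spikes of $A$ have limiting strengths $\sqrt t\,\sigma_j<1$. By Lemma 19, the rescaled spectra of $A$ and $\sqrt D\,\Xi$ both converge to the semicircle law, with extreme eigenvalues tending to $\pm2$. That law has connected support, so the ordered rescaled eigenvalues are uniformly close in probability. They are also close in $L^1$, since the rescaled norms are bounded in $L^2$.

Both matrices are orthogonally invariant. Giving them a common Haar eigenbasis shows $\mathsf W(A,\sqrt D\,\Xi)=o(m)$. Now let $k'\to\infty$. ∎

**Theorem 14 (Gaussian equivalence)** *Fix $k$ with $t\sigma_{k+1}^2<1$. Let $\omega$ be any side information such that $(U,\omega)$ is independent of $(g_j)_{j>k}$. Then*
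$$I(U;K\mid\omega)=I(U;Y_t\mid\omega)+o(m).$$

**Proof** Both channels depend on $U$ only through $H=UU^\top$. Append $h=\lceil\operatorname{tr}H\rceil$ to $\omega$. Since $\mathbb Eh=O(m)$, this integer has entropy $O(\log m)$, and both informations change by at most that much. We may now apply Proposition 11 conditionally on $\omega$. By (G2), replacing $Y_t$ by $H+\sqrt{D'}\,\Xi$, for any $D'\sim D$, changes the information by $o(m)$.

The inequality $\ge$ follows from Proposition 11(a) and Lemma 13. For the reverse inequality, reveal $g_j$ for $k<j\le k'$. Proposition 11(c) and Lemma 12 give

$$I(U;K\mid\omega)\le I(H;H+N_{k'}\mid\omega)\le I(U;Y_t\mid\omega)+C\sigma_{k'+1}\mathbb Eh+o(m).$$

The variable $h$ does not depend on $k'$. Divide by $m$, let $d\to\infty$, and then let $k'\to\infty$. ∎

## Appendix D. Proof of Theorem 3

### D.1. The Wigner model with side information

We need the formula of [15] with general side information. We give the proof, which follows El Alaoui and Krzakala [10].

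**Proposition 15** *Let the rows of $U$ and their side information be i.i.d. copies of $(u,\omega)$, where $u\sim\mathcal N(0,\Sigma_k)$. Put $\iota(\Gamma)=I(u;[u]_\Gamma\mid\omega)$. Then*

$$\frac1mI(U;Y_t\mid\omega_1,\dots,\omega_m)\longrightarrow\min_{Q\succeq0}\Psi(Q),\qquad \Psi(Q)=\iota(tQ)+\frac t4\|\Sigma_k-Q\|_F^2.$$

*Every minimizer satisfies $Q=\Sigma_k-M(tQ)$. In particular, $0\preceq Q\preceq\Sigma_k$.*

**Proof** Given $Q$, let $Q'=\Sigma_k-M(tQ)\succeq0$. Concavity of $\iota$ gives $\Psi(Q')\le\Psi(Q)-\frac t4\|Q'-Q\|_F^2$, which proves the last claim. The same argument applies to a truncation of $u$, with $\mathbb Euu^\top$ in place of $\Sigma_k$. All minimizers thus lie in a fixed bounded set. By (G2), it suffices to prove the limit for bounded $u$. We keep writing $\Sigma_k$ for $\mathbb Euu^\top$.

*Upper bound.* Given some observations, let $U'$ be a posterior sample and $\widehat Q=U'^\top U/m$. If the observations include $Y_s$ and $[U]_\Gamma$, then by (G1) the information per row has derivatives

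$$\partial_s=\tfrac14\big(\|\Sigma_k\|_F^2-\mathbb E\|\widehat Q\|_F^2\big)+O(1/m),\qquad \nabla_\Gamma=\tfrac12\big(\Sigma_k-\mathbb E\widehat Q\big). \tag{D.1}$$

Along the path $(Y_{t-s},[U]_{sQ})$, $0\le s\le t$, its derivative is therefore
$$\tfrac14\mathbb E\|\widehat Q-Q\|_F^2-\tfrac14\|\Sigma_k-Q\|_F^2+O(1/m).$$
Dropping the first term and integrating shows that the limit superior is at most $\Psi(Q)$.

*Lower bound.* Let $P$ be the law of $U$ given the side information. Put
$$\mathcal H(X)=\tfrac12\sqrt{t/m}\,\langle XX^\top,\Xi\rangle-\tfrac t{4m}\|X^\top X\|_F^2.$$
The information per row equals

$$\frac t4\|\Sigma_k\|_F^2-\frac1m\mathbb E\log Z+o(1),\qquad Z=\int e^{\mathcal H(X)+\frac t{2m}\|X^\top U\|_F^2}P(dX).$$

Cover the possible values of $X^\top U/m$ by a finite $\varepsilon$-net of matrices $\Lambda$, independent of $m$. Then

$$Z\le\sum_\Lambda e^{\frac{tm}2(\varepsilon^2-\|\Lambda\|_F^2)}Z_\Lambda,\qquad Z_\Lambda=\int e^{\mathcal H(X)+t\langle\Lambda,X^\top U\rangle}P(dX).$$

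Write $\Lambda=QO$ with $Q\succeq0$ and $O$ orthogonal. Compare $\mathcal H$ with
$$\sum_a\Big(X_a^\top(tQ)^{1/2}\xi_a-\tfrac t2X_a^\top QX_a\Big).$$
Each is a centered Gaussian process minus half its variance. Interpolate their covariances linearly, from the second process to the first. By Gaussian integration by parts, the derivative of the expected log-integral is the Gibbs average of
$$-\tfrac{tm}4\big(\|X^\top X'/m\|_F^2-2\langle Q,X^\top X'/m\rangle\big)\le\tfrac{tm}4\|Q\|_F^2,$$
where $X,X'$ are two replicas. Hence

$$\mathbb E_\Xi\log Z_\Lambda\le\frac{tm}4\|Q\|_F^2+\sum_a\mathbb E_\xi\log L_{\omega_a}\big((tQ)^{1/2}Ou_a+\xi\big), \tag{D.2}$$

where $L_\omega$ is the density of $[u]_{tQ}$ given $\omega$, relative to $\mathcal N(0,I)$.

Let $\tilde Q=O^\top QO$. By Gibbs' inequality, each summand in (D.2) has mean at most

$$\mathbb E\,\mathrm{KL}\Big(\operatorname{law}\big((tQ)^{1/2}Ou+\xi\mid\omega\big)\,\Big\|\,\mathcal N(0,I)\Big)=\frac t2\langle\tilde Q,\Sigma_k\rangle-\iota(t\tilde Q).$$

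The function $\log Z_\Lambda$ is $O(\sqrt m)$-Lipschitz in $\Xi$, and the summands in (D.2) are i.i.d. and bounded. So the expectation and the maximum over the net can be exchanged at a cost $O_\varepsilon(\sqrt m)$. Since $\|\Lambda\|_F=\|Q\|_F=\|\tilde Q\|_F$, the information per row is at least $\min_\Lambda\Psi(\tilde Q)-t\varepsilon^2/2-o(1)$. Let $\varepsilon\to0$. ∎

### D.2. Uniqueness and concentration of the overlap

Until Section D.5, assume $f=f_r$. For $k\ge r$, take $u\sim\mathcal N(0,\Sigma_k)$ and $\omega=y$ in Proposition 15, and call the resulting potential $\Psi_t^k$. Define

$$\mathcal I_k(t,\Gamma)=\min_{Q\succeq0}\Big\{\iota(\Gamma+tQ)+\frac t4\|\Sigma_k-Q\|_F^2\Big\}.$$

This function is continuous in $\Gamma$. As a limit of concave functions, $\mathcal I_k(\cdot,0)$ is concave. Call $t$ *regular* if $\mathcal I_k(\cdot,0)$ is differentiable at $t$ for every $k\ge r$. Only countably many $t$ are not regular. For Gaussian noise, the link between differentiability and overlap concentration is studied in [7, 15].

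**Lemma 16** *Let $t$ be regular, $n/D\to t$, $k\ge r$ and $t\sigma_{k+1}^2<1$. Let $U$ and $K$ refer to the $n$ training inputs. Draw $U'$ from the posterior given $K$, the labels and $[U]_{\rho I}$, and put $\widehat Q=U'^\top U/n$. Then $\Psi_t^k$ has a unique minimizer $Q_t^k$, and*
$$\lim_{\rho\downarrow0}\limsup_{d\to\infty}\mathbb E\|\widehat Q-Q_t^k\|_F^2=0.$$
*The matrix $Q_t^k$ is block diagonal, and its leading $r\times r$ block is the unique minimizer $Q_t$ of (3.2).*

**Proof** Let $Q$ be any minimizer. Define
$$I_n(\delta,\Gamma)=\tfrac1nI(U;K,Y_\delta,[U]_\Gamma\mid y_1,\dots,y_n).$$
Apply Theorem 14 with the labels, $Y_\delta$ and $[U]_\Gamma$ as side information, and merge the two Wigner observations by (G1). Proposition 15 with $\omega=(y,[u]_\Gamma)$ and the chain rule then give $I_n(\delta,\Gamma)\to\mathcal I_k(t+\delta,\Gamma)$.

Choose $\varepsilon>0$ with $\varepsilon Q\preceq\rho I$. By (D.1) and monotonicity of the posterior covariance,
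$$\tfrac\varepsilon2\langle Q,\Sigma_k-\mathbb E\widehat Q\rangle\le I_n(0,\varepsilon Q)-I_n(0,0).$$
The limit of the right side is at most
$$\iota(\varepsilon Q+tQ)-\iota(tQ)\le\tfrac\varepsilon2\langle Q,M(tQ)\rangle=\tfrac\varepsilon2\langle Q,\Sigma_k-Q\rangle.$$
Therefore

$$\liminf_d\langle Q,\mathbb E\widehat Q\rangle\ge\|Q\|_F^2. \tag{D.3}$$

By (D.1) and concavity in $\delta$,

$$\frac14\Big(\|\Sigma_k\|_F^2-\limsup_d\mathbb E\|\widehat Q\|_F^2\Big)\ge\frac{\mathcal I_k(t+\delta,\rho I)-\mathcal I_k(t,\rho I)}\delta.$$

Let $\rho\to0$ and then $\delta\to0$. The right side tends to $\partial_t\mathcal I_k(t,0)$. The function $s\mapsto\Psi_s^k(Q)$ touches $\mathcal I_k(s,0)$ from above at $s=t$, so this derivative equals
$$\tfrac12\langle Q,\Sigma_k-Q\rangle+\tfrac14\|\Sigma_k-Q\|_F^2=\tfrac14\big(\|\Sigma_k\|_F^2-\|Q\|_F^2\big).$$
Thus $\limsup_{\rho\downarrow0}\limsup_d\mathbb E\|\widehat Q\|_F^2\le\|Q\|_F^2$. Together with (D.3), this proves convergence to $Q$. Since $Q$ was an arbitrary minimizer, the minimizer is unique.

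Flipping the sign of any $u_j$ with $j>r$ preserves $\Psi_t^k$, so the unique minimizer is block diagonal. On block-diagonal matrices, $\Psi_t^k$ is the sum of (3.2) and a function of the other block. The last claim follows. ∎

Equation (3.4) now follows from Proposition 15.

### D.3. Lower bound on the risk

Let $t$ be regular, and choose $k\ge r$ with $2t\sigma_{k+1}^2<1$. Following a device of [2], we add a small fraction of test points with very weak labels.

For $\delta\in(0,1/2)$, take $m=\lceil(1+2\delta)n\rceil$ inputs and set $t'=(1+2\delta)t$. Reveal each label independently with probability $\pi=(1+\delta)/(1+2\delta)$. Let $b_a$ indicate that label $a$ is revealed, and put $\omega=(b_a,b_ay_a)_a$. Let $F=\big((1-b_a)\sqrt\rho\,f(u_a)+\xi_a\big)_a$.

With probability tending to one, at least $n$ labels are revealed. So (G1) and Lemma 8 give

$$\frac1mI(U;F\mid K,\omega)\le\frac{(1-\pi)\rho}2\big(\mathcal R_d(n)+o(1)\big). \tag{D.4}$$

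By the chain rule, Theorem 14 and Proposition 15, the left side converges to $\min\Psi^{\delta,\rho}-\min\Psi^{\delta,0}$, where

$$\Psi^{\delta,\rho}(Q)=\pi\,\iota(t'Q)+(1-\pi)\,I\big(u;[u]_{t'Q},[f]_\rho\big)+\frac{t'}4\|\Sigma_k-Q\|_F^2.$$

Evaluate both potentials at a minimizer $Q^{\delta,\rho}$ of the first. The difference of the minima is then at least

$$(1-\pi)\,I\big(u;[f]_\rho\mid[u]_{t'Q^{\delta,\rho}}\big)\ge\frac{(1-\pi)\rho}2\operatorname{mmse}\big(f\mid[u]_{t'Q^{\delta,\rho}},[f]_\rho\big).$$

By (D.4), this last mmse is a lower bound on $\liminf\mathcal R_d(n)$.

As $\delta,\rho\to0$, the potentials converge to $\Psi_t^k$ uniformly on $\{0\preceq Q\preceq\Sigma_k\}$. By uniqueness, $Q^{\delta,\rho}\to Q_t^k$. Lemma 9 and block diagonality give $\liminf\mathcal R_d(n)\ge\mathsf R_f(t)$.

### D.4. Upper bound on the risk

Let $t$ be regular and fix $\varepsilon>0$. The vector $w_\circ=Q_tu_{\le r}+t^{-1/2}Q_t^{1/2}\xi$ is a sufficient statistic of $[u_{\le r}]_{tQ_t}$. Choose a bounded Lipschitz function $\phi$ with $\mathbb E(f-\phi(w_\circ))^2\le\mathsf R_f(t)+\varepsilon$.

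Take $k$ large, and give the learner the advice $\mathsf A=[U]_{\rho I}$. Let $V\in\mathbb R^{n\times r}$, with rows $V_a$, consist of the first $r$ columns of $\mathbb E[U\mid K,y_1,\dots,y_n,\mathsf A]$. For a new input $x$ with scores $u$, set

$$w(x)=\frac1n\sum_{a\le n}\langle x_a,x\rangle V_a=\frac1nV^\top U\,u_{\le k}+\frac1n\sum_{k<j\le d}\sqrt{\sigma_j}\,V^\top g_j\,u_j.$$

Given the training variables and the advice, the last sum is a centered Gaussian vector. It is independent of $u_{\le k}$ and has covariance $V^\top B_kV/n^2$.

By Lemma 16 and Jensen's inequality, $V^\top U/n\to(Q_t,0)$ and $V^\top V/n\to Q_t$ in $L^2$, as $d\to\infty$ and then $\rho\to0$. By (C.3), the covariance above is then within $O(\sigma_{k+1})+o(1)$ of $Q_t/t$ in $L^1$.

Recall that $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_*$ for $A,B\succeq0$. We can therefore couple $w(x)$ and $w_\circ$, with the same $u_{\le r}$, at arbitrarily small $L^2$ distance. So for $k$ large, every sufficiently small $\rho$, and $d$ large, the predictor $\phi(w(x))$ has risk at most $\mathsf R_f(t)+2\varepsilon$.

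By (G2), $I(\mathsf A;\Theta\mid\mathcal D)\le\frac12\rho n\operatorname{tr}\Sigma_k$. Apply Lemma 10 with $n'=\lceil\delta n\rceil$, and let $\rho\to0$ and then $\varepsilon\to0$. For every $\delta>0$ we obtain
$$\limsup\mathcal R_d(n+\lceil\delta n\rceil)\le\mathsf R_f(t).$$

Now apply this bound at a regular $s<t$. Since $\mathcal R_d$ is nonincreasing, $\limsup\mathcal R_d(n)\le\mathsf R_f(s)$. As $s\uparrow t$, uniqueness gives $Q_s\to Q_t$, and Lemma 9 gives $\mathsf R_f(s)\to\mathsf R_f(t)$. This completes the proof of part (i).

### D.5. General teachers

Let the noise be $\mathcal N(0,\Delta)$. Let $g,g'$ be functions of the first $d$ scores, each within $\rho\in(0,1)$ of $f$ in $L^2$. Given labels $y_a$ from $g$, supply the advice

$$\mathsf A_a=g'(u_a)-\sqrt{1-\rho}\,g(u_a)+\sqrt{\rho\Delta}\,\xi_a.$$

Then $\sqrt{1-\rho}\,y_a+\mathsf A_a$ is exactly a label from $g'$. By (G2), the advice carries information at most $n\rho(2+\|g\|_2)^2/(2\Delta)$. Apply the optimal rule for $g'$ and clip it at level $L$. Lemma 10 yields

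$$\mathcal R_d^g(n+n')\le\Big(\mathcal R_d^{g'}(n)^{1/2}+\|f-f^L\|_2+2\rho\Big)^2+C_{L,f,\Delta}\sqrt{\rho n/n'}, \tag{D.5}$$

where superscripts indicate the teacher.

Let $\overline{\mathcal R}(s)$ and $\underline{\mathcal R}(s)$ be the upper and lower limits of $\mathcal R_d(\lfloor sD\rfloor)$. Suppose that $t$ is regular for every $f_r$, and let $t_1<t<t_2$. Use (D.5) for the pair $f_d,f_r$ in both orders. Let $d$, then $r$, then $L$ tend to infinity. By part (i),

$$\overline{\mathcal R}(t_2)\le\liminf_r\mathsf R_{f_r}(t)\le\limsup_r\mathsf R_{f_r}(t)\le\underline{\mathcal R}(t_1).$$

Such $t$ are dense, so $\overline{\mathcal R}(t_2)\le\underline{\mathcal R}(t_1)\le\overline{\mathcal R}(t_1)$ whenever $t_1<t_2$. Exclude also the countably many jumps of the monotone function $\overline{\mathcal R}$. At every remaining $t$, both $\mathsf R_{f_r}(t)$ and $\mathcal R_d(n)$ converge to $\overline{\mathcal R}(t)$. This proves part (ii). ∎

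## Appendix E. Proofs of the remaining results

### E.1. Proof of Proposition 5

Let $\Theta$ be Haar distributed, and let $\Pi$ project onto the span of the training inputs. Given the data and their scores, $(I-\Pi)\theta_j$ is rotation invariant in the complement of that span. Hence

$$\mathbb E\langle\hat\theta,\theta_j\rangle^2\le\mathbb E\|\Pi\theta_j\|^2+\frac1{d-n},\qquad \|\Pi\theta_j\|^2=\sigma_jg_j^\top K^{-1}g_j.$$

Lemma 17 gives
$$\lambda_{\min}(K)\ge\operatorname{tr}\Sigma-O_{\mathbb P}(\sqrt{nD}+n)=(1-o_{\mathbb P}(1))\operatorname{tr}\Sigma.$$
Since $\|g_j\|^2=O_{\mathbb P}(n)$, we get $\|\Pi\theta_j\|^2\to0$ in probability. Bounded convergence finishes the proof. ∎

### E.2. Proof of Theorem 6

Put $b_j=1/(t\sigma_j^2)$. Suppose each $z_j$ is observed through an independent Gaussian channel with squared correlation $q_j$. By Mehler's formula, the mmse of $f$ is

$$\sum_\nu\hat f_\nu^2\Big(1-\prod_jq_j^{\nu_j}\Big). \tag{E.1}$$

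*Lower bound.* Since $Q_t\preceq\Sigma_r$, the value $\mathsf R_{f_r}(t)$ is at least (E.1) for $f_r$ with $q_j=1/(1+b_j)$. As $\prod_j(1+b_j)^{\nu_j}\ge1+\chi_\nu/t$, we get $\mathsf R_{f_r}\ge\mathsf L_{f_r}$. Let $r\to\infty$. Monotonicity of $\mathcal R_d$ and continuity of $\mathsf L_f$ extend the bound to every $t$.

*The factor two.* This follows from
$$1-\prod_j(1-b_j)_+^{\nu_j}\le\min\{1,\chi_\nu/t\}\le\frac{2\chi_\nu}{\chi_\nu+t}.$$

*The algorithm.* Let $k_0=\#\{j:b_j<1\}$ and take $k\ge k_0$. Let $\hat v_j$ be the unit eigenvectors of the Gram matrix in Phase 1. Then $\langle\hat\theta_j,x\rangle$ is proportional to

$$w_j=D^{-1/2}\sum_a\hat v_{ja}\langle x_a,x\rangle=D^{-1/2}\sum_{i\le d}\sigma_i\langle\hat v_j,g_i\rangle z_i.$$

Fix a large $k'$. By Lemma 13, the centered Gram matrix can be coupled with $\sum_{i\le k'}\sigma_ig_ig_i^\top+\sqrt D\,\Xi$ up to an operator-norm error $o_{\mathbb P}(n)$. Lemma 19 and the Davis–Kahan theorem then give, in probability,
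$$\langle\hat v_j,g_i\rangle^2/n\to(1-b_j)\mathbf 1\{i=j\}\qquad(j\le k_0,\ i\le k').$$
Up to signs, it follows that
$$w_j=\sqrt{t\sigma_j^2-1}\,z_j+\xi_j+o_{\mathbb P}(1),\qquad j\le k_0.$$
Given Phase 1, the vector $\xi$ is Gaussian and independent of $z_{\le k'}$. Its covariance has entries $\hat v_j^\top B_{k'}\hat v_l/D$, so by (C.3) it equals $I+O_{\mathbb P}(\sigma_{k'+1})+o(1)$.

Since $k'$ is arbitrary, for each fixed $r$ the conditional Gaussian law of $(z_{\le r},w)$ converges in probability to that of the channel with $q_j=(1-b_j)_+$. For this channel, (E.1) equals $\mathsf P_f(t)$. Approximate $f$ by $f_r$, and the Bayes rule of the channel by a polynomial. For large $p$, the regression space then contains a function with excess error at most $\mathsf P_f(t)+\varepsilon/2$, with probability tending to one.

Given Phase 1, the features are jointly Gaussian. The regression space therefore has an orthonormal Hermite basis whose size and moments are bounded in terms of $k$ and $p$. The products of the basis functions with $y$ are bounded in $L^{3/2}$. By the law of large numbers, least squares attains the best error in this space up to $o_{\mathbb P}(1)$.

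Finally, clip the output at a large level to pass from probability to expectation. The method is rotation equivariant, so $\limsup\mathcal R_d(n)\le\mathsf P_f(t)$. ∎

### E.3. Proof of Corollary 7

Here $b_j=(j/J)^{2\beta}$, where $J=t^{1/(2\beta)}$. Put $q_j^\circ=(1-b_j)_+$.

(a) Let $G(q)=\sum_l\hat\phi_l^2(1-q^l)$. Then
$$(1-q)\,\mathbb E\phi^2\le G(q)\le(1-q)\,\mathbb E\phi'^2.$$
For the two teachers, $\mathsf P_f$ equals $\sum_jc_j^2G(q_j^\circ)$ and $G(\sum_jc_j^2q_j^\circ)$ respectively. Both are comparable to $\sum_jj^{-2\gamma}\min\{1,b_j\}$. Evaluate this sum and apply Theorem 6.

(b) We have $\mathsf P_f(t)=2\sum_js_j^2(1-(q_j^\circ)^2)$. We show that the labels do not improve its leading term.

The teacher $f_r$ is even in each score, so the unique minimizer $Q_t$ is diagonal. Let $q_j$ be the squared correlations of the channel $[u]_{tQ_t}$. Then $\mathsf R_{f_r}(t)=2\sum_{j\le r}s_j^2(1-q_j^2)$, and (3.4) reads

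$$\frac{b_jq_j}{1-q_j}=\mathbb E\Big[\mathbb E\big[z_j\mid y,[u]_{tQ_t}\big]^2\Big]. \tag{E.2}$$

The right side is at most one, and it can only increase if all other scores are revealed. The label then reduces to $s_j(z_j^2-1)+\epsilon$, which carries information at most $s_j^2/\Delta$.

Given the channel alone, $z_j$ is Gaussian with variance at most one. A law at relative entropy $\mathsf k$ from such a Gaussian has its mean shifted by at most $\sqrt{2\mathsf k}$. So the right side of (E.2) is at most $q_j+2s_j^2/\Delta$. It follows that $q_j^2\le q_j(1-b_j)+2s_j^2/\Delta$, and hence

$$q_j\le\min\Big\{\frac1{1+b_j},\ q_j^\circ+s_j\sqrt{2/\Delta}\Big\}. \tag{E.3}$$

This bound is uniform in $r$, so the resulting lower bound on the risk passes to $\mathsf R_f$.

Suppose $\alpha<1/2$. Riemann summation gives

$$\mathsf P_f(t)\sim2J^{1-2\gamma}\Big[\int_0^1v^{-2\gamma}(2v^{2\beta}-v^{4\beta})\,dv+\int_1^\infty v^{-2\gamma}\,dv\Big],$$

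which is the stated expression. For the matching lower bound, use the second bound in (E.3) on $j\ge\eta J$. Let $t\to\infty$ and then $\eta\to0$.

Suppose $\alpha\ge1/2$. Then
$$\mathsf P_f(t)\le\frac4t\sum_{j\le J}j^{-2\alpha}+O(J^{1-2\gamma}).$$
The first bound in (E.3), used on $j\le\eta J$, gives
$$\mathsf R_f(t)\ge\big(1-O(\eta^{2\beta})\big)\frac4t\sum_{j\le\eta J}j^{-2\alpha}.$$
Again let $t\to\infty$ and then $\eta\to0$. ∎

## Appendix F. Some random matrix estimates

Throughout, the $g_j$ are independent $\mathcal N(0,I_m)$ vectors, and the $a_j$ are finitely many nonnegative weights with maximum $a_{\max}$.

**Lemma 17** *For $x\ge0$, with probability at least $1-2e^{-x}$,*
$$\Big\|\sum_ja_j(g_jg_j^\top-I)\Big\|\le C\Big(\sqrt{(m+x)\textstyle\sum_ja_j^2}+a_{\max}(m+x)\Big).$$
*The same bound with $x=0$ holds in every $L^q$, with $C$ depending on $q$.*

**Proof** At a fixed unit vector, the quadratic form is a weighted sum of centered $\chi_1^2$ variables. Apply the Laurent–Massart inequality [14] and a union bound over a $1/4$-net of size $9^m$. Integrate the tail to obtain the moments. ∎

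**Lemma 18** *If $\sum_ja_j\ge2m\,a_{\max}$, then for each $q\ge1$ and all large $m$,*
$$\mathbb E\Big\|\Big(\sum_ja_jg_jg_j^\top\Big)^{-1}\Big\|^q\le C_q\Big(\sum_ja_j\Big)^{-q}.$$

**Proof** The left side is convex and nonincreasing in the weights. Consider the polytope of weights in $[0,a_{\max}]$ with the given sum. Each of its vertices has $\ell=\lfloor\sum_ja_j/a_{\max}\rfloor\ge2m$ coordinates equal to $a_{\max}$. So the left side is at most $a_{\max}^{-q}\,\mathbb E\|G^\dagger\|^{2q}$, where $G$ is an $m\times\ell$ standard Gaussian matrix. By [12, Proposition A.3],
$$\mathbb P\big(\|G^\dagger\|\ge x\big)\le\Big(\frac{e\sqrt\ell}{(\ell-m+1)x}\Big)^{\ell-m+1}.$$
Integrating gives $\mathbb E\|G^\dagger\|^{2q}\le C_q\ell^{-q}$. ∎

**Lemma 19 (Finite-rank deformations [4])** *Fix $\vartheta_1>\dots>\vartheta_k>0$. Let $v_1,\dots,v_k$ be orthonormal and independent of $\Xi$, and let $A=\sum_j\vartheta_jv_jv_j^\top+\Xi/\sqrt m$. The following limits hold in probability.*

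- *The spectral distribution of $A$ tends to the semicircle law on $[-2,2]$, and its smallest eigenvalue tends to $-2$.*
- *If $\vartheta_j>1$, the $j$-th largest eigenvalue tends to $\vartheta_j+1/\vartheta_j$. Its unit eigenvector $\hat v_j$ satisfies $\langle\hat v_j,v_i\rangle^2\to(1-\vartheta_j^{-2})\mathbf 1\{i=j\}$.*
- *The largest remaining eigenvalue tends to $2$.*

We apply this with $v_j$ obtained by orthonormalizing finitely many of the $g_j$. This changes each $g_j/\sqrt m$ by $o_{\mathbb P}(1)$ in norm.
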